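# Lyapunov spectrum and stability of large complex systems with heterogeneous relaxation and time-dependent interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ species evolving by $\dot n_i=-a_in_i-\sqrt T\sum_jJ_{ij}(t)n_j$. The decay rates $a_i$ are bounded and heterogeneous, and $J(t)$ is a real stationary Gaussian matrix process. The correlation $\tau$ between $J_{ij}$ and $J_{ji}$ may take any value in $(-1,1]$, so symmetric interactions are included. The correlation in time is arbitrary, provided that the paths are continuous and the spectral density is bounded below by a power law. We prove that the Lyapunov exponents, defined by $t\to\infty$ at fixed $N$, have a limiting distribution as $N\to\infty$, and we determine it by a closed equation in frequency space. If the rates have no outliers, the top exponent converges to the edge of this distribution, which gives a sharp stability criterion. For $\tau=0$ and rates bounded away from zero, we obtain the critical strength $T_c$ and show that the edge exponent at the transition is $1$, against $3/2$ in May's frozen model. For $\tau=0$ we also find the whole spectrum in closed form in the limit of fast fluctuations. The key step is a bound, uniform in $N$, on the speed at which finite-time exponents converge.

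## 1. Introduction

Whether a system with many interacting components can remain stable is a question that goes back to May [1]. He linearized the dynamics about an equilibrium, drew the couplings at random, and found that stability is lost once their strength exceeds a critical value. In his model all species relax at the same rate. Mergny and Majumdar [2] removed this assumption and studied

$$\dot{\mathbf n}=-(A+\sqrt T J)\,\mathbf n,\qquad A=\mathrm{Diag}(a_1,\dots,a_N),\tag{1}$$

with $J$ a GOE matrix. They found the critical strength for a general distribution of rates, and the whole spectrum for rates spread uniformly over $[1,1+\sigma]$. Their method reads $T$ as the time of a Dyson Brownian motion [3]. That time is fictitious, since the couplings stay frozen while the populations evolve.

In this paper the couplings move in real time. For example, $J(t)$ may be Dyson's stationary Ornstein–Uhlenbeck matrix. The eigenvalues of $A+\sqrt TJ(t)$ then no longer decide stability. Their place is taken by the $N$ Lyapunov exponents, and the two questions of [2] arise again: what is the spectrum, and where is the transition?

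Exact Lyapunov spectra are rare. Newman [4] found them for isotropic noise with no memory, and Ipsen and Schomerus [5] used such a model to study May's transition. Other exact solutions, such as [6, 7], also concern memoryless disorder. So do the results of free probability [8] and the estimates uniform in dimension of [9]. Heterogeneous rates break isotropy, and a finite correlation time introduces memory.

With memory, dynamical mean-field theory gives the growth rate of a typical perturbation [10]. Ferraro et al. [11] recently obtained a stability boundary for May's model with time-varying couplings, and found that variability is stabilizing. Mean-field calculations take $N\to\infty$ at fixed time, whereas the stability of a given system is a statement about $t\to\infty$ at fixed $N$. To our knowledge, neither the full spectrum nor the exchange of these limits has been established for such systems.

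Our first main result (Theorem 1) is the limiting distribution of all the exponents. Our second (Theorem 2) locates the top exponent and shows that the mean-field growth rate is correct. Both rest on Theorem 3, which says that time $L$ determines the averaged exponents to accuracy $O(1/L)$, however large $N$ is.

Several ideas are borrowed. Writing sums of exponents as determinants goes back to Thouless and Molinari [12], and doubling a non-Hermitian operator to Girko, and Feinberg and Zee [13]. Regularizing a determinant by Gaussian noise is Śniady's idea [14]. Comparing a long product with its blocks is in the spirit of the avalanche principle [15]. Section 4.2 follows Helton, Rashidi Far and Speicher [16], and Section 5.1 adapts the inequalities of Haagerup and Bożejko [17].

Section 2 defines the model and states the theorems. Section 3 proves the exchange of limits, Section 4 derives the spectrum, and Section 5 treats the top exponent. Section 6 studies the edge, fast fluctuations and the flat distribution of rates. We conclude in Section 7. Three quoted results are stated in the Appendix.

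## 2. The heterogeneous model with time-dependent interactions

### 2.1 Definition

A *Ginibre matrix* is an $N\times N$ matrix with independent real centered Gaussian entries of variance $1/N$. Fix $T>0$ and $\tau=\sin2\varphi\in(-1,1]$, and put $\mathcal PX=\cos\varphi\,X+\sin\varphi\,X^{\mathsf T}$.

**(A1)** The rates $a_i$ are real and bounded uniformly in $N$. Their empirical distribution converges to $\mu$. We write $a_-=\min\operatorname{supp}\mu$.

**(A2)** $J(t)=\mathcal PX(t)$. The entries of $X$ are independent centered stationary Gaussian processes with continuous paths and covariance $\mathcal C(t-s)/N$. Here $\mathcal C(t)=\int e^{\mathrm i\omega t}S(\omega)\,d\omega$, where $S$ is an even probability density with
$$S(\omega)\ge c\,(1+|\omega|)^{-2d}$$
for some $c>0$ and some integer $d\ge1$.

Thus $\mathbb E J_{ij}(t)J_{kl}(s)=\mathcal C(t-s)(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})/N$. For $\tau=0$ the couplings are independent. For $\tau=1$ each $J(t)$ is a GOE matrix, normalized as in [2]. The Ornstein–Uhlenbeck correlation $\mathcal C(t)=e^{-|t|/\theta}$ satisfies (A2).

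For the top exponent we also exclude outliers.

**(A3)** $\max_i\operatorname{dist}(a_i,\operatorname{supp}\mu)\to0$.

Let $B(t)=A+\sqrt TJ(t)$, and let $U(t,s)$ be the propagator of $\dot{\mathbf n}=-B(t)\mathbf n$. Write $\Sigma_k(t)=\ln\|\wedge^kU(t,0)\|$ for the sum of the logarithms of its $k$ largest singular values. Since $\mathcal C(t)\to0$, the process $J$ is ergodic. By Kingman's theorem there are deterministic *Lyapunov exponents* $\gamma_1\ge\dots\ge\gamma_N$ such that, almost surely,

$$\Gamma_k:=\gamma_1+\dots+\gamma_k=\lim_{t\to\infty}\frac{\Sigma_k(t)}t=\lim_{t\to\infty}\frac{\mathbb E\Sigma_k(t)}t=\inf_{t>0}\frac{\mathbb E\Sigma_k(t)}t.\tag{2}$$

The system is almost surely stable if $\gamma_1<0$ and almost surely unstable if $\gamma_1>0$.

Below, $\|\cdot\|$ is the operator norm, and the constants $c,C$ never depend on $N$. The norm $\|B(0)\|$ has Gaussian tails uniformly in $N$. Hence $|\gamma_i|\le C$. By Jensen's inequality, for fixed $t$ every moment of $\exp\int_0^t\|B\|$ is bounded in $N$. This supplies all the uniform integrability that we use.

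### 2.2 Results

For $\gamma\in\mathbb R$ and $\eta>0$, consider the following equations for bounded functions $g(\omega)\ge0$ and $h(\omega)\in\mathbb C$:

$$\begin{aligned}
g&=\int\frac{v}{v^2+|m_a|^2}\,\mu(da),& v&=\eta+T\,S*g,\\
h&=\int\frac{\overline{m_a}}{v^2+|m_a|^2}\,\mu(da),& m_a&=\mathrm i\omega+\gamma+a-\tau T\,S*h.
\end{aligned}\tag{3}$$

Here $*$ is convolution in $\omega$. Put

$$\mathcal N_\eta(\gamma)=\frac12-\frac1{2\pi}\int\operatorname{Re}h(\omega)\,d\omega.\tag{4}$$

**Theorem 1 (the spectrum).** *Assume (A1) and (A2). Then (3) has exactly one solution, and $\operatorname{Re}h$ is integrable. The measures $\frac1N\sum_i\delta_{\gamma_i}$ converge weakly to a compactly supported law $\rho$. Its tail $\mathcal N(\gamma)=\rho((\gamma,\infty))$ is determined by*
$$\int_{\gamma'}^{\gamma''}\mathcal N(\gamma)\,d\gamma=\lim_{\eta\downarrow0}\int_{\gamma'}^{\gamma''}\mathcal N_\eta(\gamma)\,d\gamma\qquad\text{for all }\gamma'<\gamma''.$$

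Frozen couplings correspond formally to $S=\delta$, which (A2) excludes. The frequencies then decouple, and for $\tau=1$, $v=0$ one recognizes the resolvent equation solved in [2].

To describe the edge, define the response function $K_a$ by

$$K_a'(t)=-aK_a(t)+\tau T\int_0^t\mathcal C(s)\,\bar K(s)\,K_a(t-s)\,ds,\qquad K_a(0)=1,\tag{5}$$

where $\bar K=\int K_a\,\mu(da)$. Let $\gamma_K=\limsup_{t\to\infty} t^{-1}\ln\|K(t)\|_{L^2(\mu)}$. For $\gamma>\gamma_K$ put

$$w_\gamma(\omega)=\int\Big|\int_0^\infty e^{-(\gamma+\mathrm i\omega)t}K_a(t)\,dt\Big|^2\mu(da).$$

Let $\kappa(\gamma)$ be the norm of the operator $\mathcal K_\gamma$ on $L^2(\mathbb R)$ with kernel $\sqrt{w_\gamma(\omega)}\,S(\omega-\omega')\sqrt{w_\gamma(\omega')}$.

**Theorem 2 (the top exponent).** *Assume (A1)–(A3). Then*
$$\lim_{N\to\infty}\gamma_1=\gamma_+:=\max\operatorname{supp}\rho=\inf\{\gamma>\gamma_K:\ T\kappa(\gamma)<1\}.\tag{6}$$
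*This number is also the mean-field growth rate*
$$\gamma_*=\limsup_{t\to\infty}\frac1{2t}\ln\lim_{N\to\infty}\frac1N\,\mathbb E\operatorname{Tr}U(t,0)^{\mathsf T}U(t,0).$$

**Theorem 3 (exchange of limits).** *Assume (A1) and (A2). There is a constant $C$ such that, for all $N$, all $1\le k\le N$ and all $L\ge1$,*
$$0\le\frac{\mathbb E\Sigma_k(L)}{kL}-\frac{\Gamma_k}k\le\frac CL\ln\frac{eN}k.\tag{7}$$

## 3. Exchange of the limits of long time and large size

Cut time into blocks of length $L$. Volume growth is lost at a junction if the incoming $k$-plane is nearly orthogonal to the plane that the next block expands most. We show that a short burst of noise limits this loss.

### 3.1 The overlap of two subspaces

Let $\tilde B(t)$ be a continuous real matrix function on an interval. Let $f\ge0$ be continuous there, with $\int f=\alpha\in(0,1]$. For a complex matrix $X$, let $Y(X)$ be the propagator across the interval with generator $-(\tilde B+f\,\mathcal PX)$. Write $\ln^-x=\max(-\ln x,0)$.

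**Lemma 4.** *There are $c_0,C>0$, depending only on $\tau$, with the following property. Suppose $\int\|\tilde B\|\le c_0$. Let $V,W$ be real $N\times k$ matrices with orthonormal columns, and let $X',X''$ be independent Ginibre matrices. Then the event $\mathcal A=\{\alpha\|X'+\mathrm iX''\|\le c_0\}$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\ln^-|\det W^{\mathsf T}Y(X')V|\big]\le Ck\ln\frac{eN}{\alpha k}.$$

*Proof.* The function $F(X)=W^{\mathsf T}Y(X)V$ is entire. In terms of its singular values $s_i$, define

$$u_\eta=\frac12\sum_i\ln(s_i^2+\eta^2),\qquad p_\eta=\partial_\eta u_\eta=\sum_i\frac{\eta}{s_i^2+\eta^2},\qquad q_\eta=\sum_i\frac{s_i}{s_i^2+\eta^2}.$$

*Local estimates.* Suppose $\alpha\|X\|\le8c_0$. Then the propagator over every subinterval is within $O(c_0)$ of the identity. The derivative of $F$ in a direction $E$ is

$$F'[E]=-\int f(t)\,W^{\mathsf T}Y_{>t}\,(\mathcal PE)\,Y_{<t}V\,dt,$$

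where $Y_{<t}$ and $Y_{>t}$ are the propagators before and after $t$. For small $c_0$ we therefore have

$$\|F\|\le2,\qquad|\langle\nabla u_\eta,E\rangle|\le C\alpha\|E\|\,q_\eta.\tag{8}$$

For unit vectors $x,y\in\mathbb C^k$ we can write $y^*F'[E]x=-\operatorname{Tr}(E\,\mathcal PZ)$, where $Z$ differs from $\alpha(Vx)(Wy)^*$ by $O(c_0\alpha)$ in Hilbert–Schmidt norm. Any unit vectors $x',y'$ satisfy

$$\|\mathcal P(x'y'^*)\|_{\rm HS}^2=1+\tau|y'^{\mathsf T}x'|^2\ge\min(1,1+\tau).$$

Summing over the matrix units $E_{ij}$, we get $\sum_{ij}|y^*F'[E_{ij}]x|^2\ge c\alpha^2$ for small $c_0$.

The complex Hessian $\partial\bar\partial u_\eta$ in the direction $E$ equals

$$\tfrac12\operatorname{Tr}\big[\eta(FF^*+\eta^2)^{-1}F'[E]\;\eta(F^*F+\eta^2)^{-1}F'[E]^*\big]\ge0.$$

So $u_\eta$ is plurisubharmonic everywhere. Expanding in the singular vectors of $F$ gives, for $\alpha\|X\|\le 8c_0$,

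$$\nabla^2u_\eta\ge c\alpha^2p_\eta^2.\tag{9}$$

*Complex noise.* Take $\hat X=\cosh(1)X'+\mathrm i\sinh(1)X''$. Its density $\varrho$ satisfies $\|\nabla\ln\varrho(X)\|\le CN\|X\|$. Let $\chi$ be the piecewise linear function of $\alpha\|X\|$ that equals $1$ below $4c_0$ and $0$ above $8c_0$. Then $\|\nabla\chi\|\le C$. Evaluate everything at $\hat X$, and put $P(\eta)=(\mathbb E\chi^2p_\eta^2)^{1/2}$.

By (9), integration by parts, (8) and Cauchy–Schwarz,

$$c\alpha^2P(\eta)^2\le-\mathbb E\big\langle\nabla u_\eta,\ \chi^2\nabla\ln\varrho+2\chi\nabla\chi\big\rangle\le C\alpha N\,(\mathbb E\chi^2q_\eta^2)^{1/2}.$$

Since $\int_\eta^\infty\frac{dx}{s^2+x^2}\ge\frac1{s+\eta}\ge\frac{s}{2(s^2+\eta^2)}$, we have $q_\eta\le2\int_\eta^\infty p_x\,dx/x$. Minkowski's inequality now gives

$$P(\eta)^2\le\frac{CN}\alpha I(\eta),\qquad I(\eta)=\int_\eta^\infty P(x)\frac{dx}x.$$

Thus $-(\sqrt I)'\le\sqrt{CN/\alpha}\,/(2\eta)$. Also $P(\eta)\le k/\eta$, so $I(1)\le k$. Integrating, we find

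$$P(\eta)\le\min\Big(\frac k\eta,\ \frac{CN}\alpha\ln\frac e\eta\Big)\qquad(0<\eta\le1).$$

Because $u_1\ge0$, we have $\ln^-|\det F|\le u_1-u_0=\int_0^1p_\eta\,d\eta$. Splitting this integral at $\eta=\alpha k/N$ gives

$$\mathbb E\big[\chi\ln^-|\det F(\hat X)|\big]\le Ck\ln\frac{eN}{\alpha k}.\tag{10}$$

*Back to real noise.* For $\zeta\in\mathbb C$ put $X_\zeta=\cos\zeta\,X'+\sin\zeta\,X''$. On $\mathcal A$ we have $\alpha\|X_\zeta\|\le4c_0$ for $|\operatorname{Im}\zeta|\le2$. There $\chi=1$, and $u_\eta\le k\ln3$ for $\eta\le1$.

The function $\zeta\mapsto\mathbb E[\mathbf 1_{\mathcal A}u_\eta(X_\zeta)]$ is subharmonic. Real rotations of $(X',X'')$ preserve both their law and $\mathcal A$, so this function depends only on $\operatorname{Im}\zeta$. Hence

$$\Psi(y)=\mathbb E\big[\mathbf 1_{\mathcal A}\big(k\ln3-u_\eta(X_{\mathrm iy})\big)\big]$$

is concave and nonnegative on $[0,2]$, and so $\Psi(0)\le2\Psi(1)$. At $y=1$ the matrix is $\hat X$, so (10) bounds $\Psi(1)$ by $Ck\ln(eN/\alpha k)$. At $y=0$ the matrix is $X'$. Letting $\eta\downarrow0$ completes the proof. ∎

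### 3.2 Proof of Theorem 3

The lower bound is part of (2). For the upper bound we extract independent bursts from the noise.

For $m\ge0$ and $j\ge1$, let $I_{mj}=mL+(2^{-j},2^{1-j})$. Rescale one fixed smooth bump to obtain $f_{mj}\ge0$, supported in $I_{mj}$, with integral $\alpha_02^{-j(d+1)}$. These functions have disjoint supports and Sobolev $H^d$ norms at most $C\alpha_0$.

Let $\psi=\sum c_{mj}f_{mj}$ be a finite sum, and let $\nu$ be a finitely supported signed measure. By Cauchy–Schwarz in Fourier space and (A2),

$$\Big(\int\psi\,d\nu\Big)^2\le\int\frac{|\hat\psi|^2}S\int S|\hat\nu|^2\le C\alpha_0^2\sum c_{mj}^2\iint\mathcal C(t-s)\,\nu(dt)\nu(ds).$$

Fix $\alpha_0$ small, independently of $L$. Then the kernel $\mathcal C(t-s)-\sum f_{mj}(t)f_{mj}(s)$ is positive semidefinite. We may therefore realize

$$X(t)=\tilde X(t)+\sum_{m,j}f_{mj}(t)X_{mj},$$

where the $X_{mj}$ are independent Ginibre matrices, independent of the continuous Gaussian process $\tilde X$. The entries of $\tilde X(t)$ are i.i.d. with variance at most $1/N$. Put $\tilde B=A+\sqrt T\mathcal P\tilde X$.

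Fix $m$. Let $V$ be an orthonormal frame of the image under $U(mL,0)$ of a fixed $k$-plane. Let $W$ consist of the top $k$ right singular vectors of $U((m+1)L,mL+1)$. Neither depends on $(X_{mj})_{j\ge1}$. During block $m$, the logarithm of the $k$-volume increases by at least

$$\ln\|\wedge^kU((m+1)L,mL+1)\|+\ln|\det W^{\mathsf T}U(mL+1,mL)V|.\tag{11}$$

The first term has mean at least $\mathbb E\Sigma_k(L)-Ck$.

For the second term, take auxiliary independent Ginibre matrices $X_j''$, put $\alpha_j=\sqrt T\int f_{mj}$, and define

$$\mathcal G_j=\Big\{\int_{I_{mj}}\|\tilde B\|\le c_0,\quad\alpha_j\|X_{mj}+\mathrm iX_j''\|\le c_0\Big\},\qquad\mathcal G_0=\emptyset.$$

Markov's inequality gives $\mathbb P(\mathcal G_j^c)\le C2^{-j}$, so almost surely some $\mathcal G_j$ occurs.

Factor $U(mL+1,mL)=Y_+Y_jY_-$, where $Y_j$ is the propagator across $I_{mj}$. Let $V_j$ and $W_j$ be orthonormal frames for the ranges of $Y_-V$ and $Y_+^{\mathsf T}W$. Using the first $j$ for which $\mathcal G_j$ occurs, we see that the second term of (11) is at least

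$$-k\int_{mL}^{mL+1}\|B\|-\sum_{j\ge1}\mathbf 1_{\mathcal G_{j-1}^c}\mathbf 1_{\mathcal G_j}\ln^-|\det W_j^{\mathsf T}Y_jV_j|.$$

The pair $(X_{mj},X_j'')$ is independent of $(\tilde B,V_j,W_j,\mathbf 1_{\mathcal G_{j-1}})$. By Lemma 4, the sum has mean at most

$$\sum_jC2^{-j}k\ln\frac{eN}{\alpha_jk}\le Ck\ln\frac{eN}k.$$

Adding $n$ blocks gives $\mathbb E\Sigma_k(nL)\ge n\big(\mathbb E\Sigma_k(L)-Ck\ln(eN/k)\big)$. Divide by $nL$ and let $n\to\infty$. ∎

### 3.3 A consequence

The distribution of the exponents is encoded in the convex function

$$\Lambda_N(\gamma)=\frac1N\sum_i|\gamma_i-\gamma|.$$

Let $\Lambda_{N,L}(\gamma)$ be the mean of the same expression with $\gamma_i$ replaced by $L^{-1}\ln s_i(U(L,0))$. We claim that

$$\Lambda_N\le\Lambda_{N,L}\le\Lambda_N+\frac CL+\frac{C_L}{\sqrt N}.\tag{12}$$

For a decreasing sequence, $\sum_i|x_i|=\max_{0\le k\le N}\big(2\sum_{i\le k}x_i-\sum_ix_i\big)$. Also $\mathbb E\Sigma_N(L)=L\Gamma_N$. So (12) follows from (7) once we know that $\mathbb E\max_k|\Sigma_k(L)-\mathbb E\Sigma_k(L)|\le C_L\sqrt N$.

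To first order, a variation $\delta B$ changes $\Sigma_k(L)$ by at most the trace norm of $\int_0^LU(t,0)^{-1}\delta B\,U(t,0)\,dt$. Thus the gradient of $\Sigma_k(L)$ with respect to $X\in L^2([0,L];\mathrm{HS})$ has norm at most $C_L\sqrt N\exp(2\int_0^L\|B\|)$. The covariance operator of $X$ has norm at most $L/N$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Sigma_k(L)\le C_L$, and summing over $k$ proves the claim.

## 4. The resolvent and the limiting spectrum

### 4.1 A doubled system

Put $M(t)=\gamma+B(t)$. Let $\mathcal U_\eta(t,s)$ be the propagator of

$$\dot z=Hz,\qquad z=\binom xy,\qquad H=\begin{pmatrix}-M&\eta\\ \eta&M^{\mathsf T}\end{pmatrix}.$$

With the block matrices $\mathbf e=\binom II$ and $\Theta=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, define

$$f_L(\gamma,\eta)=\frac1{NL}\ln\det\big(\mathbf e^{\mathsf T}\mathcal U_\eta(L,0)\,\mathbf e\big).$$

Along solutions, $Q(z)=\langle z,\Theta z\rangle$ satisfies $\dot Q=2\operatorname{Re}\eta\,|z|^2$. So for $\operatorname{Re}\eta\ge0$ no nonzero solution obeys both boundary conditions

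$$x(0)=y(0),\qquad x(L)=-y(L).\tag{13}$$

The determinant therefore does not vanish. At $\eta=0$ it equals $\prod_i(s_i+s_i^{-1})$, where the $s_i$ are the singular values of $e^{-\gamma L}U(L,0)$. Hence $f_L$ has a branch that is holomorphic in $\operatorname{Re}\eta>0$ and real for $\eta\ge0$.

Consider the operator

$$-\Theta(\partial_t-H)=\eta-\Theta\partial_t+\mathcal W,\qquad\mathcal W=\begin{pmatrix}0&M^{\mathsf T}\\-M&0\end{pmatrix},$$

with the boundary conditions (13). Its Green kernel is

$$R(t,s)=\mathcal U_\eta(t,s)\big(\Pi(s)-\mathbf 1_{t>s}\big)\Theta,\qquad\Pi(s)=\mathcal U_\eta(s,0)\,\mathbf e\,\big(\mathbf e^{\mathsf T}\mathcal U_\eta(L,0)\mathbf e\big)^{-1}\mathbf e^{\mathsf T}\mathcal U_\eta(L,s).$$

By Duhamel's formula, a variation $\delta H$ changes the log-determinant by $\int\operatorname{Tr}(\Pi\,\delta H)$. Therefore

$$\partial_\eta f_L=\frac1{NL}\int_0^L\operatorname{Tr}R(t,t)\,dt,\qquad\partial_\gamma f_L=\frac1{NL}\int_0^L\operatorname{Tr}(R_{21}-R_{12})(t,t)\,dt.\tag{14}$$

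The jump of $R$ on the diagonal affects neither trace.

Let $\eta\ge0$, take a real vector $b$, and put $z_\pm=R(s\pm0,s)b$. The boundary conditions and the monotonicity of $Q$ give $Q(z_-)\ge0\ge Q(z_+)$. Since $z_--z_+=\Theta b$, we get $\langle b,z_-+z_+\rangle=Q(z_-)-Q(z_+)\ge0$. Thus $f_L$ is nondecreasing in $\eta$, and $\mathbb Ef_L\ge\Lambda_{N,L}\ge\Lambda_N$.

In the other direction, the determinant has modulus at most $2^N\|\wedge^N\mathcal U_\eta(L,0)\|$, and this norm is submultiplicative in time. On a block of length $L_0\geq 1$, variation of constants gives

$$\ln\|\mathcal U_0^{-1}\mathcal U_\eta\|\le\eta L_0\exp\Big(2\int_0^{L_0}\|M\|\Big).$$

Moreover $\mathbb E\ln\|\wedge^N\mathcal U_0(L_0,0)\|=NL_0\Lambda_{N,L_0}$. Let $L$ be a multiple of $L_0$ and let $\gamma$ stay bounded. Together with (12), we obtain

$$\Lambda_N(\gamma)\le\mathbb Ef_L(\gamma,\eta)\le\Lambda_N(\gamma)+\frac C{L_0}+C_{L_0}\big(\eta+N^{-1/2}\big).\tag{15}$$

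It therefore suffices to compute $\mathbb Ef_L$ at fixed $\eta>0$, taking $N\to\infty$ first.

### 4.2 The self-consistent equation

For a $2\times2$ matrix $r$, put $\mathcal S(r)=\begin{pmatrix}r_{22}&-\tau r_{21}\\-\tau r_{12}&r_{11}\end{pmatrix}$. This map preserves adjoints, positivity and the identity. For $\operatorname{Re}\eta>0$, consider the equation

$$r(\omega)=\int\left[\eta-\mathrm i\omega\Theta+(\gamma+a)\begin{pmatrix}0&1\\-1&0\end{pmatrix}+T\,\big(S*\mathcal S(r)\big)(\omega)\right]^{-1}\mu(da).\tag{16}$$

Write $\operatorname{Re}r=(r+r^*)/2$. Let $\mathcal O\subset L^\infty(\mathbb R;M_2)$ be the open convex set on which $\|r\|_\infty<3/\operatorname{Re}\eta$ and $\operatorname{ess\,inf}\operatorname{Re}r>-\operatorname{Re}\eta/(2T)$.

For $r\in\mathcal O$, the bracket in (16) has real part at least $\operatorname{Re}\eta/2$. So the right-hand side maps $\mathcal O$ holomorphically into $\{\|r\|_\infty\le2/\operatorname{Re}\eta,\ \operatorname{Re}r\ge0\}$. By (Q3) of the Appendix it has a unique fixed point in $\mathcal O$, which is the limit of the iterates starting from $0$. These iterates are holomorphic in $\eta$ and bounded by $1/\operatorname{Re}\eta$, and so is the fixed point.

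The formula for a $2\times2$ inverse gives $r_{21}-r_{12}=O(\omega^{-2})$, locally uniformly in $(\gamma,\eta)$. Hence

$$\Xi(\gamma,\eta)=\frac1{2\pi}\int(r_{21}-r_{12})\,d\omega$$

is locally bounded and holomorphic in $\eta$.

For real $\eta$ the iteration preserves the form $r=\begin{pmatrix}g&-h\\\bar h&g\end{pmatrix}$ with $g\ge0$, and for this form (16) is exactly (3). Conversely, every solution of (3) gives a fixed point in $\mathcal O$. This proves the first assertion of Theorem 1, and shows that $\Xi=1-2\mathcal N_\eta$.

### 4.3 Proof of Theorem 1

We claim that for every $\eta>0$,

$$\lim_{L\to\infty}\lim_{N\to\infty}\mathbb E\big[f_L(\gamma'',\eta)-f_L(\gamma',\eta)\big]=\int_{\gamma'}^{\gamma''}\Xi(\gamma,\eta)\,d\gamma.\tag{17}$$

*Large $\eta$.* For fixed $L$, we have $\sup_{t\le L}\|X(t)\|\le8$ with probability tending to one. This follows from Borell's inequality for the processes $x^{\mathsf T}X(t)y$ and a union bound over $x,y$ in a $\frac14$-net of the sphere.

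The Green kernel of $\eta-\Theta\partial_t$ with the conditions (13) is $R_0(t-s)$, where

$$R_0(t)=\tfrac12e^{-\eta|t|}\big(1-\operatorname{sgn}(t)\,\Theta\big).$$

This is also its Green kernel on the whole line. On the event above, expand $R=\sum_n(-1)^nR_0(\mathcal WR_0)^n$. The $n$th kernel is bounded by $(C/\eta)^n$, with $C$ independent of $L$. For large $\eta$ we may thus insert the series in (14) and let $N\to\infty$ term by term.

By (Q1), the result is a sum over non-crossing pairings of the factors $J$, with all times integrated over $[0,L]$. There are at most $C^n$ terms of order $n$. For large $\eta$ the sum therefore converges absolutely, even when the times range over $\mathbb R$.

Let $\check r_a(t-s)$ be this sum on the whole line, with the rate in the outer region of each pairing fixed to $a$. Put $\check r=\int\check r_a\,\mu(da)$. By dominated convergence, the left side of (17) equals $\int_{\gamma'}^{\gamma''}(\check r_{21}-\check r_{12})(0)\,d\gamma$.

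Sort the terms by their first factor $\mathcal W$. It is either deterministic, or it is paired with a later factor and the pair encloses a complete non-crossing pairing. This gives

$$\check r_a=R_0-(\gamma+a)\,R_0*\begin{pmatrix}0&1\\-1&0\end{pmatrix}\check r_a-T\,R_0*\big(\mathcal C\,\mathcal S(\check r)\big)*\check r_a,$$

where the convolutions are now in time. The Fourier transform of $\check r$ therefore solves (16). It lies in $\mathcal O$ for large $\eta$, because $\int\|\check r\|<3/\eta$. Finally $\check r_{21}-\check r_{12}$ is continuous, since the term $R_0$ does not contribute to it. Fourier inversion gives $(\check r_{21}-\check r_{12})(0)=\Xi$. This proves (17) for large $\eta$.

*All $\eta$.* For $L\ge1$ we have $\operatorname{Re}f_L\le\ln2+|\eta|+L^{-1}\int_0^L\|M\|$ and $f_L(\gamma,1)\ge0$. By the Borel–Carathéodory inequality, the holomorphic functions $\mathbb Ef_L(\gamma,\cdot)$ are locally bounded on $\operatorname{Re}\eta>0$, uniformly in $N$ and $L$. Vitali's theorem, applied first in $N$ and then in $L$, extends (17) to the whole half-plane.

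*Conclusion.* By (15) and (17),

$$\limsup_{N\to\infty}\Big|\Lambda_N(\gamma'')-\Lambda_N(\gamma')-\int_{\gamma'}^{\gamma''}(1-2\mathcal N_\eta)\,d\gamma\Big|\le\frac C{L_0}+C_{L_0}\eta.$$

The exponents are bounded, so their empirical measures have limit points. Along a subsequence converging to $\rho$, the increment of $\Lambda_N$ tends to $\int_{\gamma'}^{\gamma''}(1-2\mathcal N)\,d\gamma$. Let $\eta\downarrow0$ and then $L_0\to\infty$. This gives the formula of Theorem 1, which determines $\rho$. ∎

## 5. The top exponent and the critical strength

Theorem 1 does not exclude a few exponents above the edge. To rule them out, we show that the largest singular value of the propagator and its root mean square singular value grow at the same rate.

### 5.1 The propagator at infinite size

**Lemma 5.** *If $\gamma>\gamma_K$, then $|K_a(t)|\le Ce^{\gamma t}$ uniformly in $a\in\operatorname{supp}\mu$.*

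*Proof.* Choose $\gamma'\in(\gamma_K,\gamma)$. The function $\Phi(z)=\tau T\int_0^\infty e^{-zt}\mathcal C(t)\bar K(t)\,dt$ is bounded and holomorphic on $\operatorname{Re}z>\gamma'$. For $\mu$-almost every $a$, the Laplace transform $\hat K_a$ converges there, and (5) gives
$$(z+a-\Phi(z))\,\hat K_a(z)=1.$$

The set $\{\Phi(z)-z:\operatorname{Re}z>\gamma'\}$ is therefore $\mu$-null. It is also open, so it misses $\operatorname{supp}\mu$. By compactness, $|z+a-\Phi(z)|^{-1}\le C/(1+|z|)$ for $\operatorname{Re}z\ge\gamma$ and all $a\in\operatorname{supp}\mu$.

By the Paley–Wiener theorem, $e^{-\gamma t}K_a$ is bounded in $L^2(0,\infty)$, uniformly in $a$. By (5), so is its derivative. Hence it is uniformly bounded. ∎

We now realize the large-$N$ limit by operators. Choose vectors $\xi_t,\xi_t'$ in a Hilbert space $\mathcal H$ with

$$\langle\xi_t,\xi_s\rangle=\langle\xi'_t,\xi'_s\rangle=\mathcal C(t-s),\qquad\langle\xi_t',\xi_s\rangle=\tau\,\mathcal C(t-s).$$

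On the space $\bigoplus_{n\ge0}L^2(\mu)\otimes(\mathcal H\otimes L^2(\mu))^{\otimes n}$, let $a$ act by multiplication on the first factor. Define creation operators by $\ell_t\psi=1\otimes\xi_t\otimes\psi$ and $\ell_t'\psi=1\otimes\xi'_t\otimes\psi$, and let $\Omega=1\in L^2(\mu)$. Then

$$\ell_t^*\,\phi(a)\,\ell_s=\mathcal C(t-s)\int\phi\,d\mu.\tag{18}$$

The same holds for $\ell'$, and mixed products carry an extra factor $\tau$.

Put $j(t)=\ell_t+\ell_t'^*$. By (18), the moments of $a$ and $j$ in the state $\Omega$ obey the rule (Q1). Let $\mathsf u_t$ be the propagator from $0$ to $t$ with generator $-(a+\sqrt Tj)$. By (Q2), the singular value distribution of $U(t,0)$ converges to the spectral measure $\nu_t$ of $|\mathsf u_t|$ in the state $\Omega$. Also by (Q2),

$$\limsup_{N\to\infty}\mathbb E\ln\|U(t,0)\|\le\ln\|\mathsf u_t\|.\tag{19}$$

Put $\beta(t)=\|\mathsf u_t\Omega\|$. Then $\gamma_*=\limsup t^{-1}\ln\beta(t)$. Since the generator is bounded, $\ln\beta$ is Lipschitz.

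*Normal ordering.* Write $K(t)$ for multiplication by $K_a(t)$, and define

$$b_n(t,s)=(-\sqrt T)^n\int_{s<t_1<\dots<t_n<t}K(t-t_n)\,\ell_{t_n}K(t_n-t_{n-1})\cdots\ell_{t_1}K(t_1-s).$$

Define $d_n$ in the same way with $\ell'^*$ in place of $\ell$. Put $b=\sum_{n\ge0} b_n$ and $d=\sum_{n\ge0} d_n$.

Expand $\mathsf u_t$ in its Dyson series, and use (18) to cancel every annihilator that stands immediately to the left of a creator, up to functions of $a$. The surviving creators then lie to the left of the surviving annihilators. Between two consecutive survivors lies a complete non-crossing pairing. These pairings sum to $K$, because sorting them by the partner of the latest factor gives (5). Hence

$$\begin{aligned}\mathsf u_t={}&K(t)-\sqrt T\int_0^t\big[b(t,s)\ell_s\,K(s)+K(t-s)\,\ell_s'^*d(s,0)\big]ds\\&+T\iint_{0<s'<s<t}b(t,s)\ell_s\;K(s-s')\;\ell'^*_{s'}d(s',0)\,ds'\,ds.\end{aligned}\tag{20}$$

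Put $\beta_n(t)=\|b_n(t,0)\Omega\|$. We have $\mathsf u_t\Omega=\sum_nb_n(t,0)\Omega$, and the terms are orthogonal. So $\beta^2=\sum_n\beta_n^2$, and the term $n=0$ shows that $\gamma_K\le\gamma_*$.

By (18), $b_n^*b_n$ is a function of $a$, and so is $d_nd_n^*$. Applying (18) once more, and reversing time for $d_n$, gives

$$\|b_n(t,s)\ell_s\|=\beta_n(t-s),\qquad\|\ell_s'^*d_n(s,0)\|=\beta_n(s).$$

Since $\|K(t)\|\le e^{Ct}$, we have $\beta_n(t)\le e^{Ct}(\sqrt Tt)^n/n!$. For a large constant $C'$, the terms with $n\ge C't$ therefore sum to at most $2e^{\gamma_*t}$. The others sum to at most $(C't+1)\beta(t)$.

Together with Lemma 5, this bounds each factor $b\ell$, $K$ and $\ell'^*d$ in (20) by $C_\epsilon e^{(\gamma_*+\epsilon)s}$, where $s$ is its duration. Therefore

$$\limsup_{t\to\infty}\frac1t\ln\|\mathsf u_t\|=\gamma_*.\tag{21}$$

### 5.2 Proof of Theorem 2

By (2), (19) and (21), $\limsup_N\gamma_1\le\gamma_*$. By Theorem 1, $\liminf_N\gamma_1\ge\gamma_+$. We next show that $\gamma_+\ge\gamma_*$.

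Let $t\to\infty$ along a sequence on which $t^{-1}\ln\beta(t)\to\gamma_*$. The measure $\nu_t$ has second moment $\beta(t)^2$ and is supported in $[0,\|\mathsf u_t\|]$. It therefore gives mass at least

$$\delta_t=\frac{3\beta(t)^2}{4\|\mathsf u_t\|^2}=e^{-o(t)}$$

to the interval $(\beta(t)/2,\infty)$. Apply Theorem 3 with $L=t$ and $k=\lfloor\delta_tN/2\rfloor$:

$$\liminf_{N\to\infty}\frac{\Gamma_k}k\ge\frac1t\Big(\ln\frac{\beta(t)}2-C\ln\frac{2e}{\delta_t}\Big)=\gamma_*-o(1).$$

The left side is at most $\gamma_+$, because $k$ is a fixed positive fraction of $N$ and the exponents are bounded. Thus $\gamma_1\to\gamma_+=\gamma_*$.

It remains to compute $\gamma_*$. Let $\gamma>\gamma_K$. By Lemma 5 and its proof, $w_\gamma$ is positive, bounded and integrable. Approximating $S$ in $L^1$ by bounded functions shows that $\mathcal K_\gamma$ is compact. Its kernel is strictly positive, so $\kappa(\gamma)$ is a simple eigenvalue with a positive eigenfunction.

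By (18), $\beta_n(t)^2/T^n$ is the mean square of

$$\int_{0<t_1<\dots<t_n<t} K_{a_n}(t-t_n)e^{\mathrm i\omega_nt_n}\cdots e^{\mathrm i\omega_1t_1}K_{a_0}(t_1),$$

where the $a_j$ have law $\mu$, the $\omega_j$ have density $S$, and all are independent. Plancherel's formula in $t$ gives

$$\int_0^\infty e^{-2\gamma t}\beta(t)^2\,dt=\frac1{2\pi}\sum_{n\ge0}T^n\big\langle\sqrt{w_\gamma},\mathcal K_\gamma^n\sqrt{w_\gamma}\big\rangle.$$

The terms are nonnegative, and $\sqrt{w_\gamma}$ has positive overlap with the top eigenfunction. So the sum is finite exactly when $T\kappa(\gamma)<1$. Since $\ln\beta$ is Lipschitz, the integral on the left has abscissa of convergence $\gamma_*$. This proves (6). ∎

### 5.3 Critical strength

*Independent couplings.* Assume (A1)–(A3), $\tau=0$ and $a_->0$. Then $K_a(t)=e^{-at}$, $\gamma_K=-a_-$, and

$$w_\gamma(\omega)=\int\frac{\mu(da)}{(\gamma+a)^2+\omega^2}.$$

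The function $\kappa$ is continuous, strictly decreasing and independent of $T$. By Theorem 2, for all large $N$ the system is almost surely stable if $T<T_c$ and almost surely unstable if $T>T_c$, where

$$T_c=\frac1{\kappa(0)}.\tag{22}$$

For equal rates $a_i=1$, the Fourier transform turns the condition $T\kappa(\gamma)=1$ into the statement that $-(\gamma+1)^2$ is the ground state energy of $-\partial_t^2-T\mathcal C(t)$. This is the type of Schrödinger problem familiar from mean-field theory [10].

*Symmetric couplings.* For $\tau=1$, differentiating $|\mathbf n|^2$ gives $\gamma_1\le-\mathbb E\lambda_{\min}(B(0))$. So under (A1)–(A3) the system is stable throughout the stable phase found in [2]. Formula (6) decides how far stability extends beyond it.

## 6. Edge behavior and the flat distribution of rates

In this section $\tau=0$, so $|m_a|^2=(\gamma+a)^2+\omega^2$. Equations (3) and (4) become

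$$v=\eta+T\,S*(v\,w^v),\qquad w^v=\int\frac{\mu(da)}{|m_a|^2+v^2},\qquad\mathcal N_\eta=\frac12-\iint\frac{\gamma+a}{|m_a|^2+v^2}\,\mu(da)\frac{d\omega}{2\pi}.\tag{23}$$

In particular $0\le\mathcal N_\eta\le1$.

### 6.1 Behavior near the edge

In May's frozen model, the fraction of modes whose growth rate lies within $\epsilon$ of the edge is of order $\epsilon^{3/2}$. Temporal fluctuations change this exponent.

**Proposition 6.** *Assume (A1)–(A3), $\tau=0$ and $\gamma_+>-a_-$. The last condition holds at $T=T_c$ when $a_->0$. Let $\psi>0$ be a bounded solution of $\psi=TS*(w_{\gamma_+}\psi)$. Then, as $\gamma\uparrow\gamma_+$,*

$$\mathcal N(\gamma)\sim\frac{I_2^2}{\pi I_4}\,(\gamma_+-\gamma),$$

*where, with $m_a$ evaluated at $\gamma_+$,*

$$I_2=\iint\frac{(\gamma_++a)\,\psi^2}{|m_a|^4}\,\mu(da)\,d\omega,\qquad I_4=\iint\frac{\psi^4}{|m_a|^4}\,\mu(da)\,d\omega.$$

*Proof.* Let $\psi_\gamma>0$ solve $S*(w_\gamma\psi_\gamma)=\kappa\psi_\gamma$ with $\|\psi_\gamma\|_\infty=1$, and take $\psi=\psi_{\gamma_+}$.

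Near $\gamma_+$ we have $|m_a|^2\ge c(1+\omega^2)$. Hence $v\le C$ for $\eta\le1$, and $vw^v\le C\|v\|_\infty/(1+\omega^2)$. Convolution with $S$ maps the functions bounded by $(1+\omega^2)^{-1}$ into a compact subset of $C_0(\mathbb R)$. So the families $v$, $v/\|v\|_\infty$ and $\psi_\gamma$ are precompact in the uniform norm.

Testing (23) against $w_\gamma\psi_\gamma$ gives

$$(T\kappa-1)\int w_\gamma\psi_\gamma v+\eta\int w_\gamma\psi_\gamma=T\kappa\int\psi_\gamma v\,(w_\gamma-w^v).\tag{24}$$

Since $w_\gamma-w^v\le C\|v\|_\infty^2w_\gamma$, this implies $\|v\|_\infty^2\ge c(T\kappa-1)$. So for $\gamma<\gamma_+$, every limit point $v$ as $\eta\downarrow0$ is a nonzero solution of (23) and (24) with $\eta=0$.

Take such limit points and let $\gamma\uparrow\gamma_+$. Then $T\kappa\to1$, and (24) forces $\epsilon:=\|v\|_\infty\to0$. Every limit of $v/\epsilon$ is a nonnegative top eigenfunction, so $v/\epsilon\to\psi$ uniformly. Likewise $\psi_\gamma\to\psi$.

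First-order perturbation of the simple eigenvalue gives $\kappa'/\kappa=-2I_2/\int w_{\gamma_+}\psi^2$ at $\gamma_+$. Therefore (24) yields $\epsilon^2I_4\sim2I_2(\gamma_+-\gamma)$.

Finally $\int(\gamma+a)|m_a|^{-2}d\omega=\pi$, so the corresponding limit point of $\mathcal N_\eta(\gamma)$ is asymptotic to $\epsilon^2I_2/2\pi$. This holds for every choice of limit points. Theorem 1 and Fatou's lemma transfer the estimate to $\mathcal N$ almost everywhere, and monotonicity extends it everywhere. ∎

### 6.2 Parametric solution for fast fluctuations

Let $S_1$ satisfy (A2), be bounded, and be continuous at $0$. Take $S(\omega)=\theta S_1(\theta\omega)$. We let the correlation time $\theta$ tend to zero with the noise intensity $D=2\pi TS(0)$ fixed.

**Proposition 7.** *For $\tau=0$, the law $\rho$ of Theorem 1 converges weakly as $\theta\to0$. At every $\gamma$ with $\mu(\{-\gamma\})=0$, the tail of the limit is*

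$$\frac12\int\left(1-\frac{\gamma+a}{\sqrt{(\gamma+a)^2+v_0^2}}\right)\mu(da).\tag{25}$$

*Here $v_0=v_0(\gamma)$ is the positive solution of*

$$\int\frac{\mu(da)}{\sqrt{(\gamma+a)^2+v_0^2}}=\frac2D\tag{26}$$

*if there is one, and $v_0=0$ otherwise.*

*Proof.* Fix $\gamma$, and let $(\theta,\eta)\to(0,0)$ in any manner. The kernel $TS$ stays bounded and tends to $D/2\pi$ locally uniformly. Put $\bar v=\eta+\frac D{2\pi}\int g$. Then $v\le C\bar v$, so $g\le C\bar v/\omega^2$. This controls the tails of the convolution and shows that $v/\bar v\to1$ locally uniformly.

Eventually $g\le2/\bar v$ for $|\omega|\le1$, while $g\le\min\big(1/(2|\omega|),\,C\bar v/\omega^2\big)$ elsewhere. Hence $\int g\le4/\bar v+C+\ln(1+\bar v)$, and $\bar v$ stays bounded. By its definition,

$$1-\frac\eta{\bar v}=\frac D{2\pi}\iint\frac{v/\bar v}{(\gamma+a)^2+\omega^2+v^2}\,\mu(da)\,d\omega.$$

By dominated convergence, a positive limit point of $\bar v$ solves (26). If $0$ is a limit point, Fatou's lemma gives $\int|\gamma+a|^{-1}\mu(da)\le2/D$, and then (26) has no positive solution. So $\bar v\to v_0$ in both cases.

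Dominated convergence in (23) now shows that $\mathcal N_\eta(\gamma)$ tends to (25). Integrating over $\gamma$ and using Theorem 1 completes the proof. ∎

Equation (26) describes an equipotential surface of a line charge in three dimensions. If $a_->0$, the limit law has positive exponents exactly when $D$ exceeds $2/\int a^{-1}\mu(da)$, which is twice the harmonic mean of the rates.

*The flat distribution.* Let $\mu$ be uniform on $[1,1+\sigma]$, as in [2]. Let $r_1$ and $r_2$ be the distances from the point $(\gamma,v_0)$ to $(-1,0)$ and $(-1-\sigma,0)$. Then (26) reads

$$\ln\frac{r_1+r_2+\sigma}{r_1+r_2-\sigma}=\frac{2\sigma}D,\qquad\text{that is,}\qquad r_1+r_2=\sigma\coth\frac\sigma D.$$

This curve is an ellipse. On it, (25) equals

$$\frac12-\frac{r_2-r_1}{2\sigma}=\frac12-\frac{\gamma+1+\sigma/2}{\sigma\coth(\sigma/D)}.$$

So flat rates give an exactly flat Lyapunov spectrum, centered at $-(1+\sigma/2)$, with width $\sigma\coth(\sigma/D)$. Its upper edge crosses zero at

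$$D_c=\frac{2\sigma}{\ln(1+\sigma)}.$$

As $\sigma\to0$ we recover Newman's uniform law of width $D$ [4].

## 7. Conclusion

We have determined the large-$N$ Lyapunov spectrum of May's model with heterogeneous rates and Gaussian interactions that are correlated in time, under (A1) and (A2). When the rates have no outliers, the edge of this spectrum decides the stability of large finite systems. The proofs use neither isotropy of the dynamics nor a Markov property.

Three cases remain open. The first is that of very smooth noise, whose spectral density decays faster than any power, where the bursts of Section 3.2 need not exist. The second is the limit of slow fluctuations, in which (3) reduces to the frozen theory only formally. The third is that of non-Gaussian couplings, for which Lemma 4 would need a different proof.

## Appendix. Results used in the proofs

**(Q1) Non-crossing rule** (the genus expansion of Wick's formula; see [18]). Assume (A1) and (A2). Take a fixed product of polynomials in $A$ and of matrices $J(t_j)$ or $J(t_j)^{\mathsf T}$. The mean of its normalized trace converges to a sum over the non-crossing pairings of the factors $J$. A pair at times $t,s$ contributes $\mathcal C(t-s)$ if exactly one factor is transposed, and $\tau\mathcal C(t-s)$ otherwise. Each region cut out by the pairing contributes the $\mu$-integral of the product of its polynomials.

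**(Q2) Strong convergence** ([19], extending [20]). Take independent GOE matrices, together with deterministic matrices for which the normalized trace and the norm of every polynomial converge to those of a family of operators with a faithful trace. Then the same convergence holds almost surely for the joint family, with the GOE matrices replaced by free semicircular variables.

A Ginibre matrix is a rescaled off-diagonal block of a GOE matrix of size $2N$. So under (A1) and (A3), the singular value distribution of any polynomial in $A$, independent Ginibre matrices and their transposes converges, and its norm tends to the top of the limiting support.

Under (A2), the same holds in probability for $U(t,0)$ at fixed $t$. To see this, replace $J$ by a piecewise constant process and truncate the Dyson series. The error is small in mean operator norm, uniformly in $N$, because $\mathbb E\|J(t)-J(s)\|^2\le C(1-\mathcal C(t-s))$.

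**(Q3) Earle–Hamilton theorem** [21]. Suppose that a holomorphic map sends a bounded domain of a complex Banach space into a subset at positive distance from the complement of the domain. Then it has a unique fixed point, and its iterates converge to that point.
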